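\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pk}{\mathcal{P}(\mathbb{T}^d)}
\newcommand{\dk}{{\bf d}_1}
\newcommand{\ep}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\osc}{osc}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\title{Sharp regularity thresholds for the long time behavior\\ of the master equation in mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\bigskip

\begin{abstract}
We consider second order mean field games on the torus with smooth monotone couplings. For smooth Hamiltonians whose Hessian is bounded above and below, Cardaliaguet and Porretta proved an exponential turnpike estimate. They also proved that the solutions of the time-dependent and discounted master equations converge once the ergodic term is subtracted. We determine how far these results extend to convex superlinear Hamiltonians with a H\"older continuous gradient. For $H(p)=|p|^q/q$, the long time limit exists for all such couplings if and only if $q>4/3$. The exponential estimate and the vanishing discount limit hold for all such couplings if and only if $q\ge2$. For $1<q<2$ the worst turnpike rate, averaged in time, is exactly $t^{-2(q-1)/(2-q)}$, and for $q\le4/3$ the ergodic master equation may have no bounded solution. Without local uniform convexity, the critical H\"older exponent for the long time limit is $1/2$ instead of $1/3$. The counterexamples exist in every dimension, with $C^\infty$ couplings that are affine in the measure.
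\end{abstract}

Let $m_0$ belong to the set $\Pk$ of probability measures on $\T=\R^d/\mathbb Z^d$. We study the mean field game (MFG) system of Lasry and Lions \cite{LL} with horizon $T$,
\begin{equation}\label{mfgT}
\begin{cases}
-\partial_tu^T-\Delta u^T+H(x,Du^T)=F(x,m^T)&\text{in }(0,T)\times\T,\\
\partial_tm^T-\Delta m^T-\dive(m^TH_p(x,Du^T))=0&\text{in }(0,T)\times\T,\\
m^T(0)=m_0,\qquad u^T(T)=G(\cdot,m^T(T)),
\end{cases}
\end{equation}
and its counterpart with discount rate $\delta\in(0,1]$,
\begin{equation}\label{mfgd}
\begin{cases}
-\partial_tu^\delta+\delta u^\delta-\Delta u^\delta+H(x,Du^\delta)=F(x,m^\delta)&\text{in }(0,\infty)\times\T,\\
\partial_tm^\delta-\Delta m^\delta-\dive(m^\delta H_p(x,Du^\delta))=0&\text{in }(0,\infty)\times\T,\\
m^\delta(0)=m_0,\qquad u^\delta\text{ bounded}.
\end{cases}
\end{equation}
The Hamiltonian is convex in $p$, and the couplings $F,G$ are smoothing and monotone. The stationary regime is described by
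\begin{equation}\label{ergo}
\begin{cases}
\bar\lambda-\Delta\bar u+H(x,D\bar u)=F(x,\bar m),\\
-\Delta\bar m-\dive(\bar mH_p(x,D\bar u))=0,\qquad \int\bar m=1,\quad\int\bar u\,\bar m=0 .
\end{cases}
\end{equation}
We set
\begin{equation}\label{defU}
U(-T,x,m_0)=u^T(0,x),\qquad U^\delta(x,m_0)=u^\delta(0,x).
\end{equation}
For smooth data these maps are the solutions of the time-dependent and discounted master equations \cite{CDLL,CP}. For our less regular Hamiltonians, \eqref{defU} is their definition.

Building on \cite{CLLP}, Cardaliaguet and Porretta \cite{CP} analyzed the limits $T\to\infty$ and $\delta\to0$. Their main hypothesis on $H$ is
\begin{equation}\label{twosided}
C^{-1}I_d\le H_{pp}\le CI_d ,
\end{equation}
and they obtain three conclusions.
\begin{itemize}
\item[(P1)] The distance from $m^T(t)$ to $\bar m$ is at most $C(e^{-ct}+e^{-c(T-t)})$.
\item[(P2)] $U(-T,\cdot,\cdot)-\bar\lambda T$ converges uniformly as $T\to\infty$.
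\item[(P3)] $U^\delta-\bar\lambda/\delta$ converges uniformly as $\delta\to0$.
\end{itemize}
Both limits are weak solutions, with $\lambda=\bar\lambda$, of the ergodic master equation
\begin{multline}\label{cell}
\lambda-\Delta_x\chi+H(x,D_x\chi)-\int\dive_yD_m\chi(x,m,y)\,dm(y)\\
+\int D_m\chi(x,m,y)\cdot H_p(y,D_x\chi(y,m))\,dm(y)=F(x,m).
\end{multline}

Several extensions have appeared since. Local couplings are treated in \cite{Po}. Cirant and Porretta \cite{CiP} allow mildly non-monotone local couplings and recover both limits without the master equation, assuming \eqref{twosided} on bounded sets. Cecchin, Conforti, Durmus and Eichinger \cite{CCDE} obtain exponential estimates when the interaction is small and the Lagrangian is uniformly convex, which amounts to the upper bound in \eqref{twosided}. Cardaliaguet, Maillet and Yan \cite{CMY} add a common noise, for $H=|p|^2/2$. On the negative side, convergence can fail without monotonicity \cite{Ma}, and slow turnpike rates occur for weakly controllable hyperbolic equations \cite{HZ}. We know of no earlier counterexample for uniformly parabolic games on the torus with a convex Hamiltonian and smooth monotone couplings.

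Even on bounded sets, \eqref{twosided} excludes every power $|p|^q/q$ other than $q=2$. One might expect this restriction to be technical. Indeed, it plays no role for a single viscous Hamilton--Jacobi equation, where the difference of two Lipschitz solutions solves a linear equation with bounded drift. We show that for the MFG system the lower bound in \eqref{twosided} can be removed but the upper bound cannot, and we find what remains true without it.

Assume that $H$ is convex, satisfies the superlinear growth condition \eqref{growth}, and that $H_p$ is locally $\beta$-H\"older continuous in $p$. For $\beta<1$ put
\begin{equation}\label{gamma}
\gamma=\frac{2\beta}{1-\beta}\ \text{ if $H$ is locally uniformly convex},\qquad \gamma=\frac{\beta}{1-\beta}\ \text{ in general},
\end{equation}
and $\Gamma(T)=\int_0^T(1+t)^{-\gamma}dt$. We prove in Theorem \ref{thm.rate} that $m^T$ approaches $\bar m$ at the rate $t^{-\gamma}$ in a time-averaged sense, and that
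\[
|U(-T,x,m)-\bar\lambda T|\le C\,\Gamma(T),\qquad |U^\delta(x,m)-\bar\lambda/\delta|\le C\delta^{\beta-1}.
\]
Property (P2) holds when $\gamma>1$ (Theorem \ref{thm.long}). If $\beta=1$, then (P1) and (P2) hold with no strict convexity at all. So does (P3) if $H_{pp}$ is continuous (Theorem \ref{thm.disc}).

Our main result is that these bounds are attained for every $\beta\in(0,1)$, in both classes of \eqref{gamma} (Theorems \ref{thm.A} and \ref{thm.B}). Thus (P2) holds throughout the first class exactly when $\beta>1/3$, and throughout the second exactly when $\beta>1/2$. In the first class the extremal Hamiltonian is $|p|^q/q$ itself, with $q=1+\beta$. For this Hamiltonian, the worst behavior over all smooth monotone couplings is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c|c}
 & $1<q<\frac43$ & $q=\frac43$ & $\frac43<q<2$ & $q\ge2$\\ \hline
$m^T(t)-\bar m$ & $t^{-\frac{2(q-1)}{2-q}}$ & $t^{-1}$ & $t^{-\frac{2(q-1)}{2-q}}$ & $e^{-ct}$\\
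$U(-T)-\bar\lambda T$ & $T^{\frac{4-3q}{2-q}}$ & $\log T$ & converges & converges\\
bounded solution of \eqref{cell} & none & none & exists, not Lipschitz & exists\\
$U^\delta-\bar\lambda/\delta$ & $\delta^{q-2}$ & $\delta^{-2/3}$ & $\delta^{q-2}$ & converges
\end{tabular}
\end{center}
In particular the two limit theorems of \cite{CP} have different ranges of validity. For $4/3<q<2$ there is a game in which the long time limit exists, while $U^\delta-\bar\lambda/\delta$ tends to $+\infty$ at every point.

The divergence concerns the part of the value that does not depend on $x$. This is unavoidable, since $D_xU$ and $D_xU^\delta$ converge for every $\beta>0$ (Theorem \ref{thm.long}). Our lower bounds are worst-case statements: in the examples $\bar u$ is constant on an open set, and we make no claim about generic couplings.

We now describe the proofs. The method of \cite{CP} starts from the system linearized at $(\bar u,\bar m)$, which need not exist when $\beta<1$. We work with the nonlinear system, and add to the Lasry--Lions quantity $\int(u-\bar u)(m-\bar m)$ two terms that record the past and the future of its dissipation. The sum satisfies a closed differential inequality. The limits are then identified through problems on half-lines, as in \cite{CiP}.

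The lower bound for $|p|^q/q$ comes from the following heuristic. The control cost has exponent $r=q/(q-1)>2$, so small controls are very cheap where $D\bar u=0$. They can hold the population at distance $z$ from $\bar m$ for a cost $|z|^r$ per unit time. We choose a coupling that does not penalize these states but makes any motion between them cost $\dot z^2$. Minimizing $\int(\dot z^2+|z|^r)$ gives $z\sim t^{-2/(r-2)}$, which is integrable only for $r<4$. The rigorous proof uses an invariant cone, in the spirit of the separation of slow and fast modes for parabolic equations \cite{MZ,GGH}. Here one side of the cone is propagated forward in time and the other backward.

Section \ref{sec1} contains the assumptions and some preliminary bounds. The rates are proved in Section \ref{sec2}, the long time limit in Section \ref{sec3} and the vanishing discount limit in Section \ref{sec4}. The examples are built in Section \ref{sec5}.

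\section{Setting and preliminary estimates}\label{sec1}

\subsection{Notation and standing assumptions}

We write $\dk$ for the Monge--Kantorovich distance, $\|\cdot\|_k$ for the norm of $L^k(\T)$, $\pr\phi\mu=\int_{\T}\phi\,d\mu$ and $\tilde v=v-\int_{\T}v$. The positive constants $c,C$ may change from line to line. They do not depend on $T$, $\delta$ or $m_0$ unless we say so. We always assume the following.
\begin{itemize}
\item[(H)] $H$ is $C^1$ and convex in $p$. The map $H_p$ is locally H\"older continuous. For some $\beta\in(0,1]$, it is locally $\beta$-H\"older continuous in $p$, uniformly in $x$. For some $\rho>\rho_0\ge1$,
\begin{equation}\label{growth}
p\cdot H_p-H\ge c|p|^\rho-C,\qquad |H_x|\le C(1+|p|)^{\rho_0}.
\end{equation}
\item[(FG)] $F$ and $G$ are Lipschitz on $\T\times\Pk$, and $G(\cdot,m)$ is bounded in $C^3$. The derivative $\frac{\delta F}{\delta m}(x,m,y)$, in the sense of \cite{CDLL}, exists and is Lipschitz. Finally $\pr{F(\cdot,m)-F(\cdot,m')}{m-m'}\ge0$ for all $m,m'$, and likewise for $G$.
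\end{itemize}
These conditions are weaker than those of \cite{CP}. We sometimes add:
\begin{itemize}
\item[(UC)] On each ball of $\R^d$, $H(x,p)-c|p|^2$ is convex in $p$ for some $c>0$ independent of $x$.
\end{itemize}
The Hamiltonian $|p|^q/q$ satisfies (H) with $\beta=\min(q-1,1)$, and it satisfies (UC) if $q\le2$.

We use the exponents
\[
r=1+\frac1\beta,\qquad r'=1+\beta,\qquad s=\begin{cases}2&\text{under (UC)},\\ r&\text{otherwise},\end{cases}\qquad \kappa=\frac1r+\frac1s .
\]
Note that $r,r'$ are conjugate and that $r'/r=\beta$. If $\beta<1$, then $\kappa<1$, and the number $\gamma$ in \eqref{gamma} satisfies
\[
r\gamma=\frac1{1-\kappa},\qquad\gamma>\beta .
\]
If $\beta=1$, then $r=s=2$ and $\kappa=1$, and we put $\gamma=\infty$.

\subsection{Preliminary estimates}

We first need a gradient bound that is uniform in time. Its proof goes through a halving of the oscillation, a step also used in \cite[Theorem 3.8]{CiP}.

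\begin{Lemma}\label{lem.lip}
Let $\delta\in[0,1]$ and let $u$ be a classical solution of $-\partial_tu+\delta u-\Delta u+H(x,Du)=f$ in $(0,T)\times\T$, where $\|f(t)\|_{W^{1,\infty}}\le M$. Assume that either $T<\infty$ and $\|u(T)\|_{W^{1,\infty}}\le M$, or $T=\infty$ and $u$ is bounded. Then $\|Du\|_\infty\le C$, where $C$ depends only on $M$ and $H$.
\end{Lemma}

\begin{proof}
By comparison, $\delta|u|\le C$. Fix $t<t_1\le t+1$, $\ep\in(0,\frac12]$ and $h\in\R^d$ with $|h|\le2\sqrt d\,\ep$. The function $\hat u=u-\min u(t_1)$ solves the same equation with the bounded source $\hat f=f-\delta\min u(t_1)$. Hence $\hat u(t)\le\osc u(t_1)+C$.

Let $v(\tau,x)=(1-\ep)\hat u(\tau,x+\xi(\tau))$, where $|\xi|,|\xi'|\le|h|$. Convexity gives
\[
(1-\ep)H\big(y,\tfrac p{1-\ep}\big)\ge H(y,p)+\ep\,(p\cdot H_p-H)(y,p).
\]
By \eqref{growth}, it follows that
\[
-\partial_\tau v+\delta v-\Delta v+H(x,Dv)\le\hat f+C\ep(1+|Dv|)^{\rho_0}-c\ep|Dv|^\rho\le\hat f+C\ep .
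\]
Take $t_1=t+1$ and $\xi(\tau)=(t_1-\tau)h$. Then $v(t_1)\le\hat u(t_1)$, so that $v(t)\le\hat u(t)+C\ep$. Therefore
\[
u(t,x+h)-u(t,x)\le\ep\,(\osc u(t+1)+C).
\]
The choice $\ep=\frac12$ gives $\osc u(t)\le\frac12\osc u(t+1)+C$, and by iteration $\osc u(t)\le C$ for all $t$. The choice $\ep=|h|/(2\sqrt d)$ then bounds $Du(t)$ for $t\le T-1$. For $t>T-1$ we take instead $t_1=T$ and $\xi\equiv h$, and use $v(T)\le\hat u(T)+M|h|$.
\end{proof}

\begin{Lemma}\label{lem.lin}
Let $b$ be a bounded vector field. There are $\omega,C>0$, depending only on $\|b\|_\infty$, $r$ and $d$, with the following properties.

(i) If $\partial_t\mu-\Delta\mu-\dive(\mu b)=\dive J$ and $\int\mu=0$, then for $t_0\le t$
\[
\|\mu(t)\|_2^r\le Ce^{-\omega(t-t_0)}\|\mu(t_0)\|_2^r+C\int_{t_0}^te^{-\omega(t-\tau)}\|J(\tau)\|_2^r\,d\tau .
\]

(ii) If $-\partial_tv-\Delta v+b\cdot Dv=A$, then for $t\le t_1$
\[
\|\tilde v(t)\|_2^r\le Ce^{-\omega(t_1-t)}\|\tilde v(t_1)\|_2^r+C\int_t^{t_1}e^{-\omega(\tau-t)}\|\tilde A(\tau)\|_2^r\,d\tau .
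\]
\end{Lemma}

\begin{proof}
We use two estimates from \cite{CLLP}, restated in \cite[Lemmas 1.1 and 1.2]{CP}. The first is
\[
\|\mu(t)\|_2\le Ce^{-\omega(t-t_0)}\|\mu(t_0)\|_2+C\|J\|_{L^2((t_0,t)\times\T)} .
\]
Split $J$ into its restrictions to $I_k=(t-k-1,t-k)\cap(t_0,t)$, $k\ge0$. By linearity, the last term can be replaced by $C\sum_ke^{-\omega k}\|J\|_{L^2(I_k\times\T)}$. Since $r\ge2$, Jensen's inequality gives (i).

The second estimate is (ii) with the exponent $1$ in place of $r$ and $A$ in place of $\tilde A$. Subtracting a function of time from $A$ does not change $\tilde v$, and Jensen's inequality gives (ii).
\end{proof}

Set $\cB(x;p,p')=H(x,p)-H(x,p')-H_p(x,p')\cdot(p-p')\ge0$. The next lemma is a standard fact of convex analysis. It takes the place of the lower bound in \eqref{twosided}.

\begin{Lemma}\label{lem.breg}
For $p,p'$ in a bounded set, $\cB(x;p,p')\ge c|H_p(x,p)-H_p(x,p')|^r$. Under (UC) one also has $\cB(x;p,p')\ge c|p-p'|^2$.
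\end{Lemma}

\begin{proof}
Let $a=H_p(x,p)-H_p(x,p')$. For $|e|\le1$,
\[
0\le\cB(x;p-e,p')\le\cB(x;p,p')-a\cdot e+C|e|^{1+\beta}.
\]
Take $e=\ep|a|^{r-2}a$ with $\ep$ small. The second claim follows directly from (UC).
\end{proof}

Given Lemma \ref{lem.lip}, the usual fixed point argument provides solutions of \eqref{mfgT}, \eqref{mfgd} and \eqref{ergo}. The Hamilton--Jacobi equation holds classically and the Fokker--Planck equation weakly. Since the drifts are bounded, $\bar m$ is continuous and positive, $\|m(t)\|_\infty\le C$ for $t\ge1$, and $\dk(m(t),m(t'))\le C|t-t'|^{1/2}$.

Two solutions of the same system satisfy the Lasry--Lions identity
\begin{multline}\label{LLid}
\Big(\delta-\frac d{dt}\Big)\pr{u_1-u_2}{m_1-m_2}=\pr{\cB(\cdot\,;Du_1,Du_2)}{m_2}+\pr{\cB(\cdot\,;Du_2,Du_1)}{m_1}\\
+\pr{F(\cdot,m_1)-F(\cdot,m_2)}{m_1-m_2},
\end{multline}
where $\delta=0$ for \eqref{mfgT} and \eqref{ergo}. If the data coincide, the right-hand side must vanish. By Lemma \ref{lem.breg}, $m_1$ and $m_2$ then solve the same linear equation. Hence $m_1=m_2$, and each of the three systems has a unique solution.

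\section{Rates of convergence for the MFG system}\label{sec2}

\begin{Theorem}\label{thm.rate}
Assume (H) and (FG), and let $T\ge1$ and $\delta\in(0,1]$.

(i) If $\beta<1$, then for every $\ell\ge1$ and every interval $I\subset[\ell,T-\ell]$ of length $\ell$,
\[
\frac1\ell\int_I\|m^T(t)-\bar m\|_2\,dt\le C\ell^{-\gamma}.
\]
Moreover $\|U(-T,\cdot,\cdot)-\bar\lambda T\|_\infty\le C\,\Gamma(T)$.

(ii) If $\beta=1$, then $\|m^T(t)-\bar m\|_2\le C(e^{-ct}+e^{-c(T-t)})$ for $t\in[1,T]$.

(iii) In both cases, $\|U^\delta-\bar\lambda/\delta\|_\infty\le C\delta^{\beta-1}$.
\end{Theorem}

\subsection{A differential inequality}

To treat all cases together, let $T\in(0,\infty]$ and $\delta\in[0,1]$. We consider a solution on $(0,T)\times\T$, with $Du$ bounded, of
\begin{equation}\label{sys}
\begin{cases}
-\partial_tu+\delta u+\bar\lambda-\Delta u+H(x,Du)=F(x,m),\\
\partial_tm-\Delta m-\dive(mH_p(x,Du))=0 .
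\end{cases}
\end{equation}
This covers $u=u^T-\bar\lambda(T-t)$ and $u=u^\delta-\bar\lambda/\delta$. The constants below may depend on $\|Du\|_\infty$. The following notation is used in the rest of the paper:
\begin{gather*}
w=u-\bar u,\qquad\mu=m-\bar m,\qquad f=F(x,m)-F(x,\bar m),\qquad\cL=-\Delta+H_p(x,D\bar u)\cdot D,\\
a=H_p(x,Du)-H_p(x,D\bar u),\qquad B=\cB(x;Du,D\bar u),\qquad g=\pr{f-B}{\bar m},\\
Q=\pr w\mu,\qquad\cD=\pr B{\bar m}+\pr{\cB(\cdot\,;D\bar u,Du)}m+\pr f\mu .
\end{gather*}
Subtracting \eqref{ergo} from \eqref{sys} gives
\begin{equation}\label{diff}
-\partial_tw+\delta(w+\bar u)+\cL w=f-B,\qquad\partial_t\mu+\cL^*\mu=\dive(ma).
\end{equation}
Since $\cL^*\bar m=0$ and $\pr{\bar u}{\bar m}=0$, we deduce
\begin{equation}\label{dual}
Q'=-\cD+\delta\pr{w+\bar u}\mu,\qquad\Big(\delta-\frac d{dt}\Big)\pr u{\bar m}=g .
\end{equation}
The functions $Q$, $\cD$ and $g$ are bounded and continuous. The three terms of $\cD$ are nonnegative, and Lemma \ref{lem.breg} yields
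\begin{equation}\label{coerc}
\|a\|_2^r\le C\cD,\qquad\text{and, under (UC),}\qquad\int(1+m)|Dw|^2\le C\cD .
\end{equation}
The equation for $\mu$ can also be written $\partial_t\mu-\Delta\mu-\dive(\mu H_p(x,Du))=\dive(\bar ma)$. So, if $\mu(t_0)\in L^2$, Lemma \ref{lem.lin}(i) gives for $t\ge t_0$
\begin{equation}\label{defY}
\|\mu\|_2^r\le CY,\qquad\text{where}\quad Y'=-\omega Y+\cD,\quad Y(t_0)=\|\mu(t_0)\|_2^r .
\end{equation}
We put $\sigma(\ell)=\ell^{-\gamma}$ if $\beta<1$, and $\sigma(\ell)=e^{-c\ell}$ with $c$ small if $\beta=1$.

\begin{Proposition}\label{prop.S}
There is a continuous function $S\le C$ on $[1,T)$ such that
\begin{equation}\label{Sdom}
\cD+\|\mu\|_2^r+\|\tilde w\|_2^s+|g|^r+\delta^{r'}\le CS
\end{equation}
and, for every $\ell\ge1$ and every interval $I\subset[\ell,T-\ell]$ of length $\ell$,
\begin{equation}\label{Savg}
\frac1\ell\int_IS\le C\big(\sigma(\ell)^r+\delta^{r'}\big).
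\end{equation}
If $\delta=0$, then $\int_1^TS\le C$. If in addition $\beta=1$, then $\|\mu(t)\|_2\le C(e^{-ct}+e^{-c(T-t)})$ for $t\ge1$.
\end{Proposition}

\begin{proof}
Take $t_0=1$ in \eqref{defY} and define
\[
Z(t)=e^{-\omega(T-t)}+\int_t^Te^{-\omega(\tau-t)}Y(\tau)\,d\tau,\qquad S=\cD+Y+Z+\delta^{r'} .
\]
These functions are bounded, and $Z'=\omega Z-Y$. For some bounded $b$ we have
\begin{equation}\label{wlin}
-\partial_tw-\Delta w+b\cdot Dw=f-\delta u .
\end{equation}
Here $|f|\le C\|\mu\|_2$ and $|\tilde u|\le C$, so Lemma \ref{lem.lin}(ii) gives $\|\tilde w\|_2^r\le C(Z+\delta^r)\le CS$. Under (UC) we also have $\|\tilde w\|_2^2\le C\cD$, by \eqref{coerc}. Finally $|g|\le C\|\mu\|_2+\cD\le CS^{1/r}$. This proves \eqref{Sdom}.

Let $E=2Q+Y-\frac\omega2Z$. By \eqref{Sdom}, $|E|\le CS^\kappa$. By \eqref{dual} and Young's inequality,
\begin{equation}\label{Eineq}
E'\le-\cD-\frac\omega2Y-\frac{\omega^2}2Z+C\delta Y^{1/r}\le-cS+C\delta^{r'} .
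\end{equation}
Hence $E'\le-c|E|^{1/\kappa}$ wherever $|E|>C_1\delta^{r'\kappa}$, for a suitable $C_1$. If $E(t)>C_1\delta^{r'\kappa}$, this differential inequality holds on the whole of $[1,t]$. If $E(t)<-C_1\delta^{r'\kappa}$, it holds on the whole of $[t,T)$. We integrate it and use that $E$ is bounded. For $t\in[\ell,T-\ell]$ this gives
\[
|E(t)|\le C\big(\ell^{-\frac\kappa{1-\kappa}}+\delta^{r'\kappa}\big)\ \text{ if }\beta<1,\qquad|E(t)|\le C(e^{-c\ell}+\delta^2)\ \text{ if }\beta=1 .
\]
Now \eqref{Savg} follows by integrating \eqref{Eineq} over $I$. For $\beta<1$ we use here that
\[
\delta^{r'\kappa}\ell^{-1}=(\delta^{r'})^\kappa(\ell^{-r\gamma})^{1-\kappa}\le\delta^{r'}+\ell^{-r\gamma}.
\]
If $\delta=0$, then \eqref{Eineq} also gives $\int_1^TS\le C$. For $t\ge2$ it gives $Y(t)\le\int_{t-1}^tS\le C(|E(t-1)|+|E(t)|)$, which implies the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm.rate}}

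By Lemma \ref{lem.lip}, Proposition \ref{prop.S} applies with uniform constants. It contains (ii). By Jensen's inequality it also gives
\begin{equation}\label{gavg}
\frac1\ell\int_I\big(\|\mu\|_2+|g|\big)\le C(\sigma(\ell)+\delta^\beta),
\end{equation}
and hence the first part of (i). From \eqref{dual} we get
\begin{align}
\pr{U(-T,\cdot,m_0)}{\bar m}-\bar\lambda T&=\pr{G(\cdot,m(T))}{\bar m}+\int_0^Tg\,dt,\label{meanT}\\
\pr{U^\delta(\cdot,m_0)}{\bar m}-\bar\lambda/\delta&=\int_0^\infty e^{-\delta t}g\,dt .\label{meand}
\end{align}
Since $D_xU$ and $D_xU^\delta$ are bounded, it remains to estimate these integrals.

For finite $T$, we cover $[2,T-2]$ by the intervals $[\ell,2\ell]$ and $[T-2\ell,T-\ell]$, where $\ell=2^{-k}T\ge1$ and $k\ge2$. Summing \eqref{gavg} gives $\int_0^T|g|\le C\,\Gamma(T)$ if $\beta<1$, which proves (i). The same sum shows that
\begin{equation}\label{tail}
\lim_{\tau\to\infty}\ \sup_{T\ge2\tau,\ m_0}\ \int_\tau^{T-\tau}|g|=0\qquad\text{if }\gamma>1 .
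\end{equation}
For $T=\infty$ we use the intervals $[2^k,2^{k+1}]$. As $\gamma>\beta$, we find
\begin{equation}\label{gint}
\int_0^t|g|\le C\big(t^{1-\beta}+t\delta^\beta\big)\qquad\forall t>0 .
\end{equation}
An integration by parts in \eqref{meand} then gives (iii).\qed

\section{The cell problem and the long time limit}\label{sec3}

As in \cite{CP}, equation \eqref{cell} is understood through its characteristics. We require only boundedness of the solution, which makes the nonexistence results of Section \ref{sec5} stronger.

\begin{Definition}\label{def.corr}
A bounded map $\chi:\T\times\Pk\to\R$ is a \emph{corrector}, or bounded solution of \eqref{cell}, if there is $\lambda\in\R$ with the following property. For each $m_0$, system \eqref{sys}, with $\delta=0$ and with $\lambda$ in place of $\bar\lambda$, has a solution on $[0,\infty)$ such that $m(0)=m_0$ and $u(t,x)=\chi(x,m(t))$.
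\end{Definition}

A weak solution in the sense of \cite[Definition 4.1]{CP} is a Lipschitz continuous corrector. Indeed, by uniqueness, its characteristics for different horizons are restrictions of one another.

\begin{Theorem}\label{thm.long}
Assume (H) and (FG). Then $D_xU(-T,\cdot,\cdot)$ and $D_xU^\delta$ converge uniformly to the same limit as $T\to\infty$ and $\delta\to0$.

Assume moreover that $\gamma>1$, that is, $\beta>1/2$, or $\beta>1/3$ and (UC) holds. Then there is a continuous corrector $\chi$ with $\chi(\cdot,\bar m)=\bar u$, and any other continuous corrector differs from it by a constant. For some $\bar c\in\R$,
\[
\lim_{T\to\infty}U(-T,x,m)-\bar\lambda T=\chi(x,m)+\bar c\qquad\text{uniformly on }\T\times\Pk .
\]
\end{Theorem}

We call \emph{ray} a solution of \eqref{sys} on $[0,\infty)$ with $\delta=0$ and $Du$ bounded.

\begin{Lemma}\label{lem.ray}
(i) Each $m_0$ is the initial measure of a ray, which is unique up to adding a constant to $u$. Let $m_0^n\to m_0$, and let $(u^n,m^n)$ start from $m_0^n$. Suppose that these pairs are rays, or solve \eqref{mfgT} with $T_n\to\infty$, or solve \eqref{mfgd} with $\delta_n\to0$. Then $(Du^n,m^n)$ converges locally uniformly to the pair $(Du,m)$ of the ray from $m_0$.

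(ii) System \eqref{sys} with $\delta=0$ has a unique solution $(u^-,m^-)$ on $(-\infty,0]$ with bounded gradient and $u^-(0)=G(\cdot,m^-(0))$. In the finite horizon case of (i), $(Du^n,m^n)(T_n+\cdot)$ converges locally uniformly to $(Du^-,m^-)$.

(iii) In Definition \ref{def.corr} one has $\lambda=\bar\lambda$, and $(u,m)$ is a ray along which $\int_0^tg$ is bounded.
\end{Lemma}

\begin{proof}
By Lemma \ref{lem.lip} and Schauder estimates, the sequences in (i) and (ii) are relatively compact once the ergodic term and a constant are subtracted from $u^n$. Their limit points solve the stated problems. In the discounted case we use here that $\delta u^\delta\to\bar\lambda$, by Theorem \ref{thm.rate}(iii). For sequences of rays, the uniform gradient bound follows once rays are known to be unique. So only uniqueness has to be proved.

Take two solutions of the same half-line problem. By Proposition \ref{prop.S}, $\|m_1-m_2\|_2^r$ is integrable near the infinite end. Hence $\pr{u_1-u_2}{m_1-m_2}$ tends to $0$ along a sequence of times going to that end. At $t=0$ this quantity vanishes in (i) and is nonnegative in (ii). The right-hand side of \eqref{LLid} is therefore zero, and $m_1,m_2$ solve the same linear equation. Thus $m_1=m_2$, by the initial condition in (i) and by Lemma \ref{lem.lin}(i) in (ii). Now $u_1-u_2$ solves a homogeneous linear equation and has bounded oscillation. In (i) it is constant by Lemma \ref{lem.lin}(ii). In (ii) it vanishes because of the terminal condition.

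For (iii), $Du$ is bounded by Lemma \ref{lem.lip}, so $(u+(\bar\lambda-\lambda)t,m)$ is a ray. By \eqref{dual} and \eqref{gint},
\[
\pr{u(0)-u(t)}{\bar m}-(\bar\lambda-\lambda)t=\int_0^tg=o(t).
\]
The claims follow because $u$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.long}]
The first statement follows from Lemma \ref{lem.ray}(i) and the compactness of $\Pk$.

Let $\gamma>1$. By \eqref{gavg}, $g$ is integrable along rays, with tails that are small uniformly in $m_0$. In view of \eqref{dual}, we can normalize each ray by
\begin{equation}\label{norm}
\pr{u(t)}{\bar m}=\int_t^\infty g .
\end{equation}
Set $\chi(x,m_0)=u(0,x)$. By Lemma \ref{lem.ray}(i), $\chi$ is continuous, $\chi(\cdot,\bar m)=\bar u$ and $u(t)=\chi(\cdot,m(t))$. So $\chi$ is a corrector.

Let $\chi_1$ be another continuous corrector. By Lemma \ref{lem.ray}, $(\chi_1-\chi)(x,m(t))$ is independent of $(t,x)$ along each ray. Since $\bar m$ is a limit point of every ray, $\chi_1-\chi$ is constant.

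Finally let $T_n\to\infty$ and $m_0^n\to m_0$. Split the integral in \eqref{meanT} at $\tau$ and $T_n-\tau$. The middle part is controlled by \eqref{tail}, and the other two converge by Lemma \ref{lem.ray}. Hence the right-hand side of \eqref{meanT} tends to $\pr{\chi(\cdot,m_0)}{\bar m}+\bar c$, where
\[
\bar c=\pr{G(\cdot,m^-(0))}{\bar m}+\int_{-\infty}^0g^-
\]
and $g^-$ is the function $g$ associated with $(u^-,m^-)$. Together with the convergence of the gradients, this gives the result.
\end{proof}

\section{The vanishing discount limit}\label{sec4}

The next result extends \cite[Theorem 6.1]{CP} to Hamiltonians whose Hessian may be degenerate.

\begin{Theorem}\label{thm.disc}
Assume (H) and (FG), and that $H_{pp}$ exists and is continuous. Let $\chi$ be given by Theorem \ref{thm.long}. Then $U^\delta-\bar\lambda/\delta$ converges uniformly to $\chi+\bar\theta$. Here $\bar\theta$ is the only constant for which
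\begin{equation}\label{linerg}
\bar\theta+\bar u+\cL\bar v=\frac{\delta F}{\delta m}(x,\bar m)(\bar\mu),\qquad\cL^*\bar\mu=\dive(\bar mH_{pp}(x,D\bar u)D\bar v),\qquad\int\bar\mu=0
\end{equation}
has a solution $(\bar v,\bar\mu)\in H^1\times H^1$.
\end{Theorem}

We use Abel means taken after the initial layer. They will also be needed in Section \ref{sec5}.

\begin{Lemma}\label{lem.abel}
Assume that $\beta=1$ or that (UC) holds, and consider the solution of \eqref{mfgd}. There is $t_\delta\in[\delta^{-1/2},2\delta^{-1/2}]$ such that
\[
S(t_\delta)+\M S\le C\delta^{r'},\qquad\text{where}\quad\M\varphi=\delta\int_{t_\delta}^\infty e^{-\delta(t-t_\delta)}\varphi(t)\,dt .
\]
\end{Lemma}

\begin{proof}
In both cases $\gamma\ge2\beta$, so $\sigma(\ell)\le C\delta^\beta$ for $\ell\ge\delta^{-1/2}$. By \eqref{Savg}, the average of $S$ over $[\ell,2\ell]$ is then at most $C\delta^{r'}$. Taking $\ell=\delta^{-1/2}$ provides $t_\delta$. Summing over $\ell=2^kt_\delta$ bounds $\M S$.
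\end{proof}

For bounded $\varphi$, an integration by parts gives
\begin{equation}\label{ibp}
\M[\delta\varphi-\varphi']=\delta\varphi(t_\delta).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm.disc}]
Here $\beta=1$. We first prove that $\bar\theta$ is unique. Let $(\theta,v,\mu)$ be the difference of two solutions of \eqref{linerg}. By duality,
\[
\int\bar mH_{pp}Dv\cdot Dv+\Big\langle\frac{\delta F}{\delta m}(\cdot,\bar m)(\mu),\mu\Big\rangle=0,
\]
and both terms are nonnegative. Hence $H_{pp}Dv=0$, so $\cL^*\mu=0$ and $\mu=0$. Testing the first equation with $\bar m$ gives $\theta=0$.

Now let $\delta\to0$ along a sequence, with initial measures converging to some $m_0$. Testing \eqref{wlin} with $\tilde w$ gives $\|Dw\|_2^2\le\frac d{dt}\|\tilde w\|_2^2+CS$. By \eqref{ibp} and Lemma \ref{lem.abel}, $\M\|Dw\|_2^2\le C\delta^2$. Therefore
\[
v_\delta=\delta^{-1}\M\tilde w,\qquad\mu_\delta=\delta^{-1}\M\mu,\qquad\theta_\delta=\delta^{-1}\M g=\pr{w(t_\delta)}{\bar m}
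\]
are bounded in $H^1$, $L^2$ and $\R$ respectively. Applying $\delta^{-1}\M$ to \eqref{diff}, we obtain
\[
w(t_\delta)+\bar u+\cL v_\delta=\delta^{-1}\M[f-B],\qquad\M\mu-\mu(t_\delta)+\cL^*\mu_\delta=\dive\big(\delta^{-1}\M[ma]\big).
\]
The functions $w(t_\delta)-\theta_\delta$, $\M\mu$ and $\mu(t_\delta)$ are $O(\delta)$ in $L^2$. Moreover, for every $\eta>0$,
\[
\|B\|_1+\|\mu a\|_1+\Big\|f-\frac{\delta F}{\delta m}(\cdot,\bar m)(\mu)\Big\|_\infty\le CS,\qquad|a-H_{pp}(x,D\bar u)Dw|\le\eta|Dw|+C_\eta|Dw|^2 .
\]
So every weak limit point of $(\theta_\delta,v_\delta,\mu_\delta)$ solves \eqref{linerg} in the sense of distributions. Its last component is in $H^1$ by elliptic regularity. Thus $\bar\theta$ exists and $\theta_\delta\to\bar\theta$.

The right-hand side of \eqref{meand} equals $\int_0^{t_\delta}e^{-\delta t}g+e^{-\delta t_\delta}\theta_\delta$. By \eqref{gavg}, $\int_\tau^{t_\delta}|g|\le C(e^{-c\tau}+\delta^{1/2})$ for $1\le\tau\le t_\delta$. Lemma \ref{lem.ray}(i) and \eqref{norm} now show that \eqref{meand} tends to $\pr{\chi(\cdot,m_0)}{\bar m}+\bar\theta$. The gradients converge by Theorem \ref{thm.long}, and the result follows.
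\end{proof}

\section{Slow solutions and optimality of the thresholds}\label{sec5}

We now state our main results. Throughout this section, $d\ge1$, $1<q<2$ and $\beta=q-1$. Thus $r'=q$ and $r=q/(q-1)>2$. In parts (a) and (b) below, $m_0$ is fixed and the constants may depend on it.

\begin{Theorem}\label{thm.A}
Let $H(p)=|p|^q/q$ and $\gamma=2(q-1)/(2-q)$. There is a monotone coupling
\[
F(x,m)=V(x)+\int K(x,y)\,dm(y),
\]
with $V,K$ of class $C^\infty$ and $K$ symmetric, a $C^\infty$ terminal cost $G$ independent of $m$, and a smooth positive density $m_0$, such that:
\begin{itemize}
\item[(a)] $\dk(m^T(t),\bar m)\ge c(1+t)^{-\gamma}$ for all $T>0$ and $t\in[0,T]$.
\item[(b)] $U(-T,x,m_0)-\bar\lambda T\ge c\,\Gamma(T)-C$ for all $T>0$ and $x\in\T$.
\item[(c)] There is no Lipschitz continuous corrector. If $\gamma\le1$, there is no corrector at all.
\item[(d)] $U^\delta(x,m)-\bar\lambda/\delta\ge c\,\delta^{q-2}$ for all small $\delta$ and all $(x,m)\in\T\times\Pk$.
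\end{itemize}
\end{Theorem}

\begin{Theorem}\label{thm.B}
Let $\gamma=(q-1)/(2-q)$. There are a smooth function $k\ge0$, monotone couplings $F,G$ that are affine in $m$ with $C^\infty$ kernels, and a smooth positive density $m_0$, such that (a), (b) and (c) hold for the strictly convex Hamiltonian
\[
H(x,p)=k(x)|p|^q+|p|^r .
\]
\end{Theorem}

The second Hamiltonian satisfies (H) with $\rho=r$ and $\rho_0=q$. In both theorems the couplings satisfy all the assumptions of \cite{CP}.

\subsection{Reduction to a scalar estimate}\label{sec.red}

In each example we will have $G(\cdot,\bar m)=\bar u$, and there will be smooth functions $\phi,\nu$ with
\begin{equation}\label{phinu}
\pr\phi{\bar m}=\int\nu=0,\qquad\pr\phi\nu=1,\qquad\pr f{\bar m}=\pr\phi\mu .
\end{equation}
We follow the two scalar quantities
\[
z=\pr\phi\mu,\qquad P=\pr w\nu .
\]
For the finite horizon problem we take $m_0=\bar m+z_0\nu$ with $z_0>0$ small, and $t_0=0$ in \eqref{defY}. The monotonicity of $G$ gives $Q(T)\ge0$. Hence, by \eqref{dual},
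\begin{equation}\label{small}
\int_0^T\cD\le Q(0)=z_0P(0)\le Cz_0,\qquad Y(0)\le Cz_0^r,\qquad|z|^r\le CY\le Cz_0 .
\end{equation}
The main step is to prove that, for all small $z_0$ and all $T$,
\begin{equation}\label{slow}
z(t)\ge c\,\big(z_0^{-1/\gamma}+t\big)^{-\gamma}\qquad\forall t\in[0,T],
\end{equation}
with $c$ independent of $z_0$ and $T$.

Let us check that \eqref{slow} implies (a)--(c). Part (a) holds because $\phi$ is Lipschitz. By \eqref{phinu} we have $g\ge z-\cD$, so
\begin{equation}\label{glow}
\int_0^tg\ge c\int_0^t\big(z_0^{-1/\gamma}+\tau\big)^{-\gamma}d\tau-Cz_0 .
\end{equation}
With \eqref{meanT}, this gives (b). By Lemma \ref{lem.ray}(i), \eqref{glow} also holds along the ray from $m_0$. If $\gamma\le1$ its right-hand side is unbounded, and Lemma \ref{lem.ray}(iii) rules out any corrector. If $\gamma>1$, every continuous corrector equals $\chi$ up to a constant, and \eqref{norm} gives
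\[
\pr{\chi(\cdot,m_0)-\chi(\cdot,\bar m)}{\bar m}\ge cz_0^{1-1/\gamma}-Cz_0 .
\]
Since $\dk(m_0,\bar m)\le Cz_0$ and $z_0$ is arbitrarily small, $\chi$ is not Lipschitz. This proves (c).

We obtain \eqref{slow} from the following lemma. In the applications, $W$ measures the slow variables, $R$ is a remainder and $\Sigma$ is the dissipation.

\begin{Lemma}\label{lem.cone}
Fix $\kappa\in(0,1)$, $A\ge1$, a family of constants $(C_\eta)_{\eta>0}$, and $0<\ep\le1/(4A^2)$. There is $W_*>0$, independent of $T$, with the following property. Let $W\ge0$ and $R$ be $C^1$ functions on $[0,T]$, and let $\Sigma\ge0$. Assume that
\begin{gather}
|W'|\le A\Sigma,\qquad R'\le-\Sigma/A+AW^{1/\kappa},\qquad|R|\le\eta\Sigma^\kappa+C_\eta\Sigma\quad\forall\eta>0,\label{cone1}\\
W\le W_*,\qquad W(0)>0,\qquad R(0)\le\ep W(0),\qquad R(T)\ge0 .\label{cone2}
\end{gather}
Then, on $[0,T]$ and with $c$ depending only on $A$ and $\kappa$,
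\[
|R|\le\ep W,\qquad W(t)\ge c\,\big(W(0)^{1-1/\kappa}+t\big)^{-\frac\kappa{1-\kappa}} .
\]
\end{Lemma}

\begin{proof}
Consider a time at which $|R|>\ep W$. Then one of $\eta\Sigma^\kappa$ and $C_\eta\Sigma$ is at least $\ep W/2$, so
\[
W^{1/\kappa}\le\max\Big\{(2\eta/\ep)^{1/\kappa},\ 2C_\eta\ep^{-1}W_*^{1/\kappa-1}\Big\}\,\Sigma .
\]
We choose $\eta$, and then $W_*$, so that this maximum is at most $1/(4A^2)$. At such a time,
\[
R'+\ep|W'|\le-\frac\Sigma A+\frac\Sigma{4A}+\frac\Sigma{4A}\le0 .
\]
Thus $R-\ep W$ is nonincreasing wherever it is positive. It is nonpositive at $t=0$, hence everywhere. Likewise $R+\ep W$ is nonincreasing wherever it is negative. It is nonnegative at $t=T$, hence everywhere. So $|R|\le\ep W$.

It follows that $X=W-A^2R$ lies between $\frac34W$ and $\frac54W$. By \eqref{cone1}, $X'\ge-A^3W^{1/\kappa}\ge-CX^{1/\kappa}$. Integration gives the lower bound.
\end{proof}

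Since $r(1-\kappa)=1/\gamma$, the lemma yields \eqref{slow} as soon as
\begin{equation}\label{goal}
W(0)\ge cz_0^{r\kappa}\qquad\text{and}\qquad W\le C|z|^{r\kappa}\ \text{ on }[0,T].
\end{equation}
Indeed, $z$ then never vanishes, so it stays positive.

\subsection{Proof of Theorem \ref{thm.A}}

Here (UC) holds and $\kappa=\frac12+\frac1r$.

\medskip
\noindent{\bf Step 1: the ergodic state.} For $x_1\in[-\frac12,\frac12]$, let
\[
u_0(x)=\int_{|x_1|}^{1/4}\exp\Big(-\frac1{\xi(1/4-\xi)}\Big)d\xi\ \text{ if }|x_1|<\tfrac14,\qquad u_0(x)=0\ \text{ otherwise}.
\]
Every positive power of the integrand is flat at $0$ and at $\frac14$. Hence $u_0$, $H(Du_0)$ and $H_p(Du_0)$ are $C^\infty$ on $\T$. The field $H_p(Du_0)$ is parallel to the first axis and is an odd function of $x_1$. So it equals $D\Phi$ for a smooth periodic $\Phi$, which we normalize by $\int e^{-\Phi}=1$. Put
\[
\bar m=e^{-\Phi},\qquad\bar u=u_0-\pr{u_0}{\bar m},\qquad V_0=-\Delta\bar u+H(D\bar u).
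\]
If $F(\cdot,\bar m)=V_0$, then $(0,\bar u,\bar m)$ solves \eqref{ergo}, and $\cL v=-\bar m^{-1}\dive(\bar mDv)$.

Choose a smooth $h$ with $h=1$ on $\{|x_1|\le\frac14\}$ and $\pr h{\bar m}=0$. Choose a smooth $\phi_0$ with compact support in $\{0<x_1<\frac14\}$ and $\pr{\phi_0}{\bar m}=1$. Set $\nu=h\bar m$ and $\phi=\phi_0-1$. Then $\pr\phi{\bar m}=\int\nu=0$ and $\pr\phi\nu=1$. Moreover
\begin{equation}\label{supports}
D\bar u=0\ \text{ on }\operatorname{supp}Dh,\qquad D\bar u\ne0\ \text{ on }\operatorname{supp}D\phi .
\end{equation}
In particular $\pr{\cL\phi}\nu=\int\bar m\,D\phi\cdot Dh=0$. We also note that $b_0:=\pr{\bar u}\nu=\pr{u_0}{\bar m}>0$.

\medskip
\noindent{\bf Step 2: the coupling.} Let $e_0=\cL\phi$ and $e_1=\bar u$. Let $(e_j)_{j\ge2}$ be nonzero multiples of the elements of the real trigonometric basis, with $\|e_j\|_{C^j}\le2^{-j}$. The functions $\hat e_j=e_j-\pr{e_j}{\bar m}-\pr{e_j}\nu\phi$ satisfy $\pr{\hat e_j}{\bar m}=\pr{\hat e_j}\nu=0$. Define
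\[
F(x,m)=V_0(x)+\sum_{j\ge0}\hat e_j(x)\pr{\hat e_j}m+\pr\phi m,\qquad G=\bar u .
\]
This has the announced form, with $V=V_0-\phi$ and $K(x,y)=\sum_j\hat e_j(x)\hat e_j(y)+\phi(x)+\phi(y)$. The coupling is monotone, $F(\cdot,\bar m)=V_0$, and \eqref{phinu} holds.

Write $\mu^\perp=\mu-z\nu$. Then $\pr{\hat e_j}\mu=\pr{e_j}{\mu^\perp}$, so
\begin{equation}\label{fA}
\pr f\nu=0,\qquad\sum_j\pr{e_j}{\mu^\perp}^2=\pr f\mu\le\cD .
\end{equation}

\noindent{\bf Step 3: estimates on $z$ and $P$.} These hold for both \eqref{mfgT} and \eqref{mfgd}. By \eqref{diff},
\[
z'=-\pr{e_0}{\mu^\perp}-\int m\,a\cdot D\phi,\qquad P'-\delta(P+b_0)=\int\bar m\,Dh\cdot Dw+\int\bar m\,hB .
\]
We use \eqref{supports}. Since $H_p$ is smooth away from $0$, we have $|a|\le C|Dw|$ on the support of $D\phi$. On the support of $Dh$ we have $B=|Dw|^q/q$. With \eqref{coerc} and \eqref{fA}, this gives
\begin{equation}\label{zP}
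|z'|\le C\cD^{1/2},\qquad|P'-\delta(P+b_0)|\le C\cD^{1/q},\qquad|P|\le C\cD^{1/2}.
\end{equation}
Next, split $\mu^\perp$ into high and low frequencies. For every $\eta>0$, \eqref{fA} yields $\|\mu^\perp\|_{H^{-1}}\le\eta\|\mu\|_2+C_\eta\cD^{1/2}$. Hence
\begin{equation}\label{QPz}
|Q-Pz|=|\pr w{\mu^\perp}|\le C\cD^{1/2}\big(\eta\|\mu\|_2+C_\eta\cD^{1/2}\big).
\end{equation}

\noindent{\bf Step 4: proof of \eqref{slow}.} Consider the finite horizon problem of Section \ref{sec.red}, and set
\[
\Sigma=\cD+Y,\qquad E=2Q+Y,\qquad R=E-2Pz,\qquad W=|z|^{r\kappa}+|P|^{2\kappa}.
\]
The exponents $r\kappa=1+\frac r2$ and $2\kappa=1+\frac2r$ are conjugate, and $W$ is $C^1$. By \eqref{zP} and \eqref{small},
\begin{equation}\label{Wder}
\big|(|z|^{r\kappa})'\big|+\big|(|P|^{2\kappa})'\big|\le C\big(Y^{1/2}\cD^{1/2}+\cD^{1/r}\cD^{1/q}\big)\le C\Sigma .
\end{equation}
We have $E'=-\cD-\omega Y$, and Young's inequality gives
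\[
2|(Pz)'|\le C\big(|z|\cD^{1/q}+|P|\cD^{1/2}\big)\le\tfrac12\cD+C(|z|^r+P^2)\le\tfrac12\cD+CW^{1/\kappa}.
\]
Together with \eqref{QPz}, these inequalities give \eqref{cone1}, with constants independent of $z_0$ and $T$.

Since $w(T)=0$, we have $P(T)=0$ and $R(T)=E(T)=Y(T)\ge0$. By \eqref{Wder},
\begin{equation}\label{PE}
|P(t)|^{2\kappa}\le C\int_t^T\Sigma\le CE(t)\le CE(0)\le Cz_0 .
\end{equation}
With \eqref{small}, this shows that $\sup W\to0$ as $z_0\to0$, uniformly in $T$. Also $R(0)=Y(0)\le Cz_0^r$, while $W(0)\ge z_0^{r\kappa}$ and $\kappa<1$. So, for any given $\ep$, \eqref{cone2} holds when $z_0$ is small enough.

Lemma \ref{lem.cone} now gives $|R|\le\ep W$. Inserting $E=2Pz+R$ into \eqref{PE}, we get
\[
|P|^{2\kappa}\le C|P||z|+C\ep\big(|z|^{r\kappa}+|P|^{2\kappa}\big),
\]
where $C$ does not depend on $\ep$. We fix $\ep$ so that $C\ep\le\frac12$. Young's inequality then gives $|P|^{2\kappa}\le C|z|^{r\kappa}$. This proves \eqref{goal}, hence \eqref{slow} and (a)--(c).

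\medskip
\noindent{\bf Step 5: proof of (d).} Consider \eqref{mfgd} with an arbitrary initial measure, and let $t_\delta$ and $\M$ be as in Lemma \ref{lem.abel}. We apply $\M$ to the second estimate in \eqref{zP} and use \eqref{ibp}:
\[
\delta\,|b_0+P(t_\delta)|\le C(\M\cD)^{1/q}.
\]
Since $|P(t_\delta)|\le C\delta^{q/2}$ and $b_0>0$, it follows that $\M\cD\ge c\delta^q$ for small $\delta$. Next we apply $\M$ to the first identity in \eqref{dual}:
\[
\delta^{-1}\M\cD=Q(t_\delta)+b_0\M z+\M\pr{e_1}{\mu^\perp}.
\]
By \eqref{Sdom}, \eqref{fA} and Lemma \ref{lem.abel}, the first and last terms on the right are $O(\delta^{q/2})$. As $q/2>q-1$, we obtain $\M z\ge c\delta^{q-1}$. Therefore $\M g\ge\M z-\M\cD\ge c\delta^{q-1}$ for small $\delta$. Finally, by \eqref{gint},
\[
\int_0^\infty e^{-\delta t}g\ge e^{-\delta t_\delta}\delta^{-1}\M g-\int_0^{t_\delta}|g|\ge c\delta^{q-2}-C\delta^{(q-2)/2}-C\delta^{q-3/2}.
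\]
The first term dominates. Since $D_xU^\delta$ is bounded, \eqref{meand} gives (d).\qed

\subsection{Proof of Theorem \ref{thm.B}}

Here $\kappa=2/r$. The slower rate comes from an antisymmetric term in the coupling, which cancels the leading part of $(z+P)'$.

\medskip
\noindent{\bf Step 1: the data.} Take two smooth nonnegative functions $\phi_0,\phi_1$ with disjoint supports and integral $1$. Let $k\ge0$ be smooth, equal to $0$ on the support of $\phi_0$ and to $1$ on that of $\phi_1$. Set
\[
\phi=\phi_0-1,\qquad\nu=1-\phi_1,\qquad\psi=-\Delta\phi .
\]
These functions have mean zero, $\pr\phi\nu=1$ and $\pr\psi\nu=0$. With $z=\pr\phi m$ and $y=\pr\psi m$, define
\[
F(x,m)=(y+z)\psi(x)-y\phi(x)+z,\qquad G(x,m)=z\phi(x).
\]
The monotonicity forms of $F$ and $G$ are $\pr\psi{m-m'}^2$ and $\pr\phi{m-m'}^2$, so both couplings are monotone. The ergodic solution is $(\bar\lambda,\bar u,\bar m)=(0,0,1)$. Thus $\cL=-\Delta$, $B=H(x,Dw)$, and \eqref{phinu} holds. Moreover $\pr f\nu=-y$ and
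\[
y^2+\int(1+m)\big(k|Dw|^q+|Dw|^r\big)\le C\cD .
\]

\noindent{\bf Step 2: the slow variable.} By \eqref{diff},
\[
z'+y=-\int m\,a\cdot D\phi,\qquad P'-y=\int D\nu\cdot Dw+\pr B\nu .
\]
On the support of $D\phi$ we have $|a|=r|Dw|^{r-1}$, and on that of $D\nu$ we have $k=1$. So both right-hand sides are $O(\cD^{1/q})$. With $\zeta=(z+P)/2$, we obtain
\begin{equation}\label{zeta}
|\zeta'|\le C\cD^{1/q},\qquad|z'|\le C\cD^{1/2}.
\end{equation}
The function $v=w-z\phi$ vanishes at $t=T$ and solves
\[
-\partial_tv-\Delta v=\big[y\psi+(z'-y)\phi-B\big]+z .
\]
The bracket is $O(\cD^{1/2})$ in $L^2$, because $\|B\|_2^2\le C\|B\|_1$. Let $N=\|\tilde v\|_2^2$. Testing with $\tilde v$ and using Poincar\'e's inequality, we find a constant $C_0$ such that
\begin{equation}\label{Nest}
N'\ge N-C_0\cD,\qquad\text{hence}\qquad N(t)\le C_0\int_t^Te^{-(\tau-t)}\cD\,d\tau\le Cz_0 .
\end{equation}
Since $P-z=\pr v\nu$ and $Q=z^2+\pr v\mu$, we also have
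\begin{equation}\label{close}
|\zeta-z|\le CN^{1/2},\qquad|Q-\zeta^2|\le C\big(N^{1/2}Y^{1/r}+N\big).
\end{equation}

\noindent{\bf Step 3: proof of \eqref{slow}.} Let $\Lambda=C_0+2$ and
\[
\Sigma=\cD+Y+N,\qquad E=\Lambda Q+Y-N,\qquad W=\zeta^2,\qquad R=E-\Lambda W .
\]
Then $E'\le-\cD-\omega Y-N$. By \eqref{zeta}, $|W'|\le C|\zeta|\cD^{1/q}$, and by \eqref{close}, $|\zeta|\le C\Sigma^{1/r}$. Hence
\[
|W'|\le C\Sigma,\qquad\Lambda|W'|\le\tfrac12\cD+CW^{1/\kappa}.
\]
Also $|R|\le C(\Sigma^{\frac12+\frac1r}+\Sigma)$ by \eqref{close}. Since $\kappa<\frac12+\frac1r<1$, Young's inequality completes the proof of \eqref{cone1}.

We turn to \eqref{cone2}. At $t=T$ we have $v=0$, so $R(T)=Y(T)\ge0$. At $t=0$ we have $Q(0)=z_0P(0)\le\zeta(0)^2$, so $R(0)\le Y(0)\le Cz_0^r$. By \eqref{small}, $P(0)\ge0$, and thus $W(0)\ge z_0^2/4$. By \eqref{small}, \eqref{Nest} and \eqref{close}, $\sup W\to0$ as $z_0\to0$, uniformly in $T$. So, for any given $\ep$ and for $z_0$ small, \eqref{cone2} holds and $W^{1/\kappa}\le\ep W$.

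Lemma \ref{lem.cone} gives $|R|\le\ep W$. As $E=\Lambda W+R$ is nonincreasing, it follows that $W(\tau)\le2W(t)$ for $\tau\ge t$. We insert $\cD\le\Sigma\le A(AW^{1/\kappa}-R')$ into \eqref{Nest} and integrate by parts:
\[
N(t)\le C\sup_{[t,T]}\big(W^{1/\kappa}+|R|\big)\le C\ep W(t),
\]
where $C$ does not depend on $\ep$. For $\ep$ small, \eqref{close} then yields $|z|\ge|\zeta|/2$. Since $r\kappa=2$, this proves \eqref{goal}, hence \eqref{slow} and (a)--(c).\qed

\begin{thebibliography}{99}

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, \emph{The master equation and the convergence problem in mean field games}, Ann. of Math. Stud. 201, Princeton University Press, 2019.

\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, \emph{Long time average of mean field games with a nonlocal coupling}, SIAM J. Control Optim. 51 (2013).

\bibitem{CMY} P. Cardaliaguet, R. Maillet and W. Yan, \emph{On the long-time behavior of mean field game systems with a common noise}, arXiv:2509.17443.

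\bibitem{CP} P. Cardaliaguet and A. Porretta, \emph{Long time behavior of the master equation in mean field game theory}, Anal. PDE 12 (2019). Statements are numbered as in arXiv:1709.04215.

\bibitem{CCDE} A. Cecchin, G. Conforti, A. Durmus and K. Eichinger, \emph{The exponential turnpike phenomenon for mean field game systems: weakly monotone drifts and small interactions}, arXiv:2409.09193.

\bibitem{CiP} M. Cirant and A. Porretta, \emph{Long time behaviour and turnpike solutions in mildly non-monotone mean field games}, ESAIM Control Optim. Calc. Var. 27 (2021); arXiv:2101.09965.

\bibitem{GGH} M. Ghisi, M. Gobbino and A. Haraux, \emph{A description of all possible decay rates for solutions of some semilinear parabolic equations}, J. Math. Pures Appl. 103 (2015).

\bibitem{HZ} Z.-J. Han and E. Zuazua, \emph{Slow decay and turnpike for infinite-horizon hyperbolic linear quadratic problems}, SIAM J. Control Optim. 60 (2022).

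\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007).

\bibitem{Ma} M. Masoero, \emph{On the long time convergence of potential MFG}, arXiv:1807.10710.

\bibitem{MZ} F. Merle and H. Zaag, \emph{Optimal estimates for blowup rate and behavior for nonlinear heat equations}, Comm. Pure Appl. Math. 51 (1998).

\bibitem{Po} A. Porretta, \emph{On the turnpike property for mean field games}, Minimax Theory Appl. 3 (2018).

\end{thebibliography}

\end{document}
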